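# Learning Dense Overcomplete HMMs: The Exact Sample Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study overcomplete HMMs whose chain follows a cycle on $n$ states with probability $\theta$ and otherwise jumps along a random $d$-regular graph of polynomial degree. Sharan, Kakade, Liang and Valiant proposed this model as the test case between their positive and negative results. Let the alphabet have fixed size $m$ and write $\theta=m^{-\beta}$. We prove that learning any constant fraction of the graph requires $(nd)^{(1-o(1))\alpha}$ observations, where $\alpha=1/(1-\beta)$ for $\beta\le1/2$ and $\alpha=1+2\beta$ for $\beta\ge1/2$. This holds for every window length and every balanced random observation matrix, even one known to the learner. The exponent is exact: for random state labels, the fraction of the graph's entropy revealed by the data jumps from $0$ to $1$ at this threshold. Without the cycle, we obtain the lower bound $(nd)^{(1-o(1))\log_m d}$.

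## 1 Introduction

An HMM with $n$ hidden states and $m\ll n$ output symbols reveals little in one step, so a learner must rely on the statistics of long words. Sharan et al. [8] showed that polynomially many samples suffice when the transition matrix is sparse, well-conditioned and nearly free of short cycles, and the outputs are random. They also showed that for random walks on regular graphs of polynomial degree, polynomially many samples contain a negligible fraction of the bits that describe the graph. Between these results they left an open question about
$$T=\theta P+(1-\theta)U,$$
where $P$ is a cycle and $U$ is a dense regular random walk. We ask:

1. Exactly how many observations does it take to reveal such a transition matrix?
2. How does this number depend on the conditioning of $T$?
3. Can long windows reduce it?

**Our contributions.** We answer all three questions, counting bits of information as in [8]. Fix $m\ge2$ and $\gamma\in(0,1)$. Let $U$ be the walk on a random $d$-regular graph with $d=n^{\gamma+o(1)}$, and let $M=nd$ be its number of arcs. Then $H(T)=\Theta(M\log n)$. Unless stated otherwise, $\theta$ is either a constant in $(0,1)$, or tends to zero with $\theta=n^{-o(1)}$. Put
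$$\beta=\log_m\frac1\theta,\qquad 
\alpha=\begin{cases}1/(1-\beta),&\beta\le 1/2,\\ 1+2\beta,&\beta>1/2.\end{cases}$$

Call a random observation matrix $O$ *balanced* if its columns are independent and each has the uniform distribution as its mean. This is the hypothesis of the lower bound in [8]. The data $Y$ consist of independent stationary windows of arbitrary prescribed lengths, with $N$ symbols in total.

**Theorem 1.** *Let $O$ be balanced and fix $\eta\in(0,1)$. If $N\le M^{(1-\eta)\alpha}$, then*
$$I(T;Y\mid O)\le M^{1-\eta+o(1)}.$$
*For $\theta=0$, the same holds with $\alpha$ replaced by $\log_m d$.*

For $\theta>0$ the exponent cannot be increased. The witness is the balanced model of *random labels*, in which state $i$ always emits $s_i$, and the $s_i$ are independent and uniform.

**Theorem 2.** *Let $O$ be given by random labels, fix $\eta>0$, and let $N\ge M^{(1+\eta)\alpha}$. Suppose $Y$ is a single trajectory, or consists of windows of a suitable length $O(\log n)$. Given $Y$ and $O$, an algorithm running in time $\mathrm{poly}(n,N)$ lists $M^{1+o(1)}$ pairs of states that contain, in expectation, a $1-o(1)$ fraction of the arcs. Consequently*
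$$I(T;Y\mid O)=(1-o(1))H(T).$$

Random labels have entropy $n\log m=o(M)$. So the same all-or-nothing threshold holds for $I(T,O;Y)/H(T,O)$, where the learner is given nothing but $Y$.

Since $\sigma_{\min}(T)\ge\theta-o(1)$ with high probability, the theorems show exactly how conditioning enters the exponent in this model. No polynomial of fixed degree answers the question of [8] for all constant $\theta$. The cost is superpolynomial as soon as $\theta\to0$, however slowly. For fixed $m$, the case $\theta=0$ strengthens the superpolynomial bound of [8] to $n^{(\gamma(1+\gamma)-o(1))\log_m n}$.

**Technical contribution.** A direct comparison with independent noise loses too much, because the cycle is much easier to detect than the graph. We instead pass to coordinates, called cumulants, in which changing one edge moves the statistics of length $\ell$ by only about $\theta^\ell/M$ in $\ell_1$. We bound the divergence between two HMMs by a mixed $\ell_2$ and $\ell_1$ distance between their cumulants. Both branches of the lower bound follow from this inequality, and the algorithm uses the same coordinates.

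**Related work.** The closest work is [8], from which we take the model and the idea of counting the bits held by short-word statistics. Han, Jiang and Wu [4] show that binary-output HMMs near a cycle reveal order $n^2\log N$ bits once $N\ge n^C$, for an unspecified constant $C$. Bhaskara et al. [2] give smoothed guarantees for sparse transitions and polynomially large alphabets. Abraham, Naulet and Gassiat [1] find sharp rates for two-state HMMs near independence. The paper [12] studies how many random colours suffice to reconstruct a graph from a walk. None of these determines the sample exponent for a fixed alphabet and growing $n$.

Several of our tools are borrowed. The cumulants are a weighted form of Boolean cumulants [9]. The memory bound uses Nummelin's splitting [6]. The two lower-bound arguments follow the patterns of Assouad's lemma and the Yang–Barron covering bound [11]. The algorithm chains overlapping words as in shotgun sequencing [5]. The term "all-or-nothing" is used as in [7], and the two regimes resemble those of sparse mixture detection [3].

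**Outline.** Section 2 sets up the model and explains the exponent. Sections 3 and 4 give the algorithm and the lower bound, with proof sketches. Section 5 concludes. Complete proofs are in the appendices.

## 2 Setup and overview

### 2.1 Notation and preliminaries

The states are $\mathbb Z_n$, matrices act on columns, and $Pe_i=e_{i+1}$. We use the permutation model of regular graphs, which allows loops and repeated edges. Thus $d$ is even, $\pi_1,\dots,\pi_{d/2}$ are uniform permutations independent of each other and of $O$, and
$$U=\frac1d\sum_t(R_t+R_t^\top),\qquad R_te_i=e_{\pi_t(i)}.$$
The *arcs* are the pairs $(i,\pi_t(i))$ and their reverses. At most $d^{M/2}$ tuples of permutations give the same $U$, so $H(T)\ge\frac M2\log\frac n{ed}$. Windows start from the uniform distribution. A step taken according to $U$ is a *jump*. Write
$$\varepsilon=1-\theta,\qquad \Pi=\mathbf 1\mathbf 1^\top/n,\qquad E=U-\Pi,\qquad L=\lceil\log^3n\rceil.$$

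The notation $\tilde O$ hides fixed powers of $L/\theta$, or of $L$ when $\theta=0$. These factors are $n^{o(1)}$. Subwords are always contiguous.

Let $D_a$ be the diagonal matrix of the probabilities of emitting $a$. For a matrix $V$ and a word $w=w_1\cdots w_\ell$, define
$$V[w]=D_{w_\ell}V\cdots VD_{w_1},\qquad V[\emptyset]=I.$$
The probability of $w$ is $p(w)=\frac1n\mathbf 1^\top T[w]\mathbf 1$.

### 2.2 Cumulants

Put $K=T-\varepsilon\Pi=\theta P+\varepsilon E$. The *cumulant* of a nonempty word is
$$c(w)=\tfrac1n\mathbf 1^\top K[w]\mathbf 1.$$
We write $p_\ell,c_\ell$ for the restrictions to words of length $\ell$. Consider the formal series, multiplied by concatenation,
$$\mathbf p=1+\varepsilon\sum_{w\ne\emptyset}p(w)w,\qquad \mathbf c=\varepsilon\sum_{w\ne\emptyset}c(w)w.$$
When $T=K+\varepsilon\Pi$ is expanded in $p(w)$, each $\Pi$ cuts the word. Hence, for any two such pairs of series,
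$$\mathbf p=(1-\mathbf c)^{-1},\qquad \mathbf p'-\mathbf p=\mathbf p(\mathbf c'-\mathbf c)\mathbf p'.\tag{1}$$
In particular, cumulants can be computed from word frequencies.

### 2.3 High-level proof strategy

The following heuristic predicts $\alpha$. A path that runs along the cycle, takes a given arc and runs on spells a particular word of length $\ell$. It adds about $\theta^\ell/M$ to that word's probability, against a background of about $m^{-\ell}$. To see the path at all, and to detect it above the noise, we need
$$N\gtrsim M\theta^{-\ell}\qquad\text{and}\qquad N\gtrsim M^2(\theta^2m)^{-\ell}.$$
To tell the arcs apart, we also need $m^\ell\gtrsim M$.

If $\theta^2m\ge1$, the best $\ell$ balances the two displayed bounds, giving $M^{1/(1-\beta)}$. Otherwise the shortest admissible $\ell$ is best, giving $M^{1+2\beta}$.

### 2.4 Illustrative examples

For binary outputs, the exponents are as follows.

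| $\theta$ | $0.9$ | $1/\sqrt2$ | $1/2$ | $1/4$ | $1/\log n$ |
|---|---|---|---|---|---|
| $\alpha$ | $\approx1.18$ | $2$ | $3$ | $5$ | $1+2\log_2\log n$ |

If $s_{i+1}=s_j$, then paths through the arcs $(i,j)$ and $(i+1,j+1)$ spell the same string. This is one reason why the algorithm returns a list.

## 3 Learnability above the threshold

Let $\zeta>0$ be a sufficiently small constant, and set
$$\ell=\begin{cases}\lfloor\log M/\log(\theta m)\rfloor,&\beta\le1/2,\\ \lceil\log_m(Mn^\zeta)\rceil,&\beta>1/2,\end{cases}\qquad k=\max\{\lceil\log_mn\rceil,\lceil\ell/2\rceil\},\qquad \kappa=\frac{\varepsilon\theta^{\ell-2}}M.$$
The *junction word* of a pair $(i,j)$ is
$$x_{ij}=s_{i-k+1}\cdots s_i\,s_j\cdots s_{j+k-1}.$$
Its *pieces* are its subwords of length $\ell$.

> **Algorithm 1.** Input: the labels and $S=\lceil n^{7\zeta}M^2(\theta^2m)^{-\ell}\rceil$ windows of length $\ell$.
>
> 1. Let $\hat p(v)$ be the fraction of windows that begin with $v$. Compute $\hat c$ from $\hat{\mathbf p}=(1-\hat{\mathbf c})^{-1}$.
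> 2. Call a word $w$ of length $\ell$ *tame* if $\hat p(v),|\hat c(v)|\le n^\zeta m^{-|v|}$ for all its nonempty subwords $v$. Call it *heavy* if it is tame and $\hat c(w)\ge\kappa/2$.
> 3. *Select* $w$ if it is the only heavy word with its first $\ell-1$ letters.
> 4. Output every pair $(i,j)$ for which all pieces of $x_{ij}$ are selected.

*Proof sketch of Theorem 2.* The cumulants of length $\ell$ have total size $\tilde O(\theta^\ell)$, so only $\tilde O(M)$ words are heavy. A listed junction word is determined by its first piece, so the list is short. The pieces of a random pair have negligible cumulants, and inserting that pair as an arc raises each by $(1+o(1))\kappa$. Hence a typical arc is listed. See Appendix B. $\square$

## 4 Lower bounds below the threshold

*Proof sketch of Theorem 1.* The output process has short memory, so it suffices to compare distributions on words of length $L$. We compare them through their cumulants. If $\beta\le1/2$, changing a few arcs gives divergence $\tilde O(M^{-\alpha})$ per symbol, so each arc stays hidden even when nearly all others are revealed. If $\beta>1/2$, we reveal all cumulants of length up to $(1-\eta)\log_mM$. They take $\tilde O(M^{1-\eta})$ bits, and the longer cumulants vary too little to add more. See Appendix A. $\square$

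The theorem rules out even very weak forms of recovery.

**Corollary 1.** *Under the hypotheses of Theorem 1, fix $\xi>0$. Any list of at most $n^{2-\xi}$ pairs computed from $(Y,O)$ contains an expected $n^{-\Omega(1)}$ fraction of the arcs, even after the most favourable renaming of the states.*

## 5 Conclusion and Future Work

For the model proposed in [8], $\alpha$ is the largest exponent for which an information lower bound holds across all balanced observation matrices. Three things are not settled here:

- Theorem 2 recovers almost all bits of $T$, but it does not recover $T$ exactly.
- Noisier observation models obey Theorem 1, but may have larger thresholds.
- For $\theta=0$ we prove only the lower bound. We conjecture that $\log_md$ is the right exponent there.

## A Proof of the lower bound

Throughout, $n$ is large. Note that $\varepsilon$ is bounded away from zero. Lemmas 1–5 allow $\theta=0$.

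### A.1 Good instances

Set
$$\lambda=L/\sqrt d,\qquad\delta=d^{-1/10},\qquad r=\lfloor\log_m(1/\delta)\rfloor,\qquad F_v=m^{|v|}P[v].$$
An instance $(U,O)$ is *good* if $\|E\|\le\lambda$ and, for all words with $1\le|v|\le r$, every entry of $UF_v\mathbf 1$ and of $\mathbf 1^\top F_vU$ is within $\delta$ of $1$.

**Lemma 1.** *An instance is good with probability $1-e^{-\Omega(L^2)}$.*

*Proof.* The matrix Hoeffding inequality [10, Theorem 1.3] says that independent centred symmetric $n\times n$ matrices of norms at most $b_t$ have a sum of norm above $x$ with probability at most $2n\exp(-x^2/(8\sum b_t^2))$. Apply it to $(R_t+R_t^\top-2\Pi)/d$, with $b_t=2/d$. This gives $\mathbb P(\|E\|>\lambda)\le2ne^{-L^2/16}$.

Let $f$ be $F_v\mathbf 1$ or $F_v^\top\mathbf 1$. Its entries lie in $[0,1/\delta]$ and have mean $1$, because each is a product over distinct columns of $O$. Each column affects at most $r$ entries. By McDiarmid's inequality, the average of $f$ is within $\delta/2$ of $1$ except with probability $2\exp(-n\delta^4/(2r^2))$.

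Given $O$, the entry $(Uf)_i$ averages $d/2$ independent variables in $[0,1/\delta]$, each with mean equal to the average of $f$. By Hoeffding's inequality, it deviates by more than $\delta/2$ with probability at most $2\exp(-d\delta^4/4)$. Take a union bound over $i$ and $v$. $\square$

In Sections A.1–A.3, all instances are good from now on.

The entries of $\mathbf 1^\top F_v\Pi$ equal the average entry of $\mathbf 1^\top F_vU$. Thus $\|\mathbf 1^\top F_vE\|_\infty\le2\delta$ for $|v|\le r$. For longer $v$, comparison with its prefix of length $r$ shows that the entries of $\mathbf 1^\top P[v]U$ and $\mathbf 1^\top P[v]\Pi$ lie in $[0,2m^{-r}]$. The same argument applies on the other side, with suffixes. So for every nonempty $v$,
$$\|\mathbf 1^\top P[v]E\|_\infty=O(\delta),\qquad\|EP[v]\mathbf 1\|_\infty=O(\delta).\tag{2}$$

**Lemma 2.** *There is a constant $g_0$ with the following property. If $g_0\le g\le L$ and each of $F_1,\dots,F_g$ is some $F_v$ with $1\le|v|\le r$, then uniformly all entries of $W=UF_gU\cdots F_1U$ are $(1+o(1))/n$.*

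*Proof.* Choose $g_0$ with $(\lambda/\delta)^{g_0}\le n^{-2}$, and first let $g=g_0$. Substitute $U=\Pi+E$, starting from the right:
$$W=\sum_{t=0}^g(UF_g\cdots UF_{t+1})\,\Pi\,(F_tE\cdots F_1E)+EF_gE\cdots F_1E.$$
The last term has norm at most $n^{-2}$. Each $UF_t$ is nonnegative with row sums $1\pm\delta$, so the term $t=0$ has entries $(1+O(\delta))/n$.

For $t\ge1$, the row vector $\mathbf 1^\top F_tE$ has entries $O(\delta)$. Each further factor $FE$ multiplies its sup norm by at most $4$, since $\mathbf 1^\top F(U+\Pi)\le4$ entrywise. These terms therefore have entries $O(\delta/n)$.

For larger $g$, multiply on the left by the remaining factors $UF_t$ and use $(1\pm\delta)^L=1+o(1)$. $\square$

**Lemma 3.** *There is a constant $q>0$ such that $p(uwv)\ge q\,m^{-|w|}p(u)p(v)$ whenever $|uwv|=L$.*

*Proof.* Suppose first that $|w|\ge g_0$. In $T\,T[w]\,T$, replace each factor $T$ by $\theta P$ or $\varepsilon U$. Keep the choices in which the first $g_0$ steps and the last step are jumps, and no $r$ consecutive steps follow the cycle. They have total weight at least $\varepsilon^{g_0+1}-(L+1)\theta^r=\Omega(1)$.

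By Lemma 2, $T\,T[w]\,T\ge\Omega(m^{-|w|})\Pi$ entrywise. Multiply by $\frac1n\mathbf 1^\top T[v]$ on the left and by $T[u]\mathbf 1$ on the right.

If $w$ is shorter, first move at most $g_0$ letters from $u$ and $v$ into it. This does not decrease $p(u)$ or $p(v)$, and costs a factor of at most $m^{g_0}$. $\square$

### A.2 Long windows

**Lemma 4.** *For $t>L$, the outputs satisfy $I(y_t;y_1^{t-L}\mid y_{t-L+1}^{t-1})\le e^{-\Omega(L)}$.*

*Proof.* Divide time into slots of $b$ steps, where $b$ is a large constant multiple of $3$. With $h_t$ denoting the hidden state, let
$$\Gamma(i;z,j)=\mathbb P(y_1^b=z,\ h_b=j\mid h_0=i).$$
Keep the jump patterns that have a jump in the first third, at least $g_0$ jumps in the middle third, and a jump in the last third. For large $b$ they have probability at least $0.95$.

A kept pattern whose first and last jumps are steps $t$ and $t'$ contributes to $\Gamma$ its probability times the $(j,i)$ entry of
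$$P[z_{t'}\cdots z_b]\;m^{t-t'}W\;(D_{z_{t-1}}P)\cdots(D_{z_1}P),$$
with $W$ as in Lemma 2. Replace $W$ by its entrywise lower bound $0.99\Pi$. The total probability of the kept patterns with given $t,t'$ is proportional to $\theta^{t-1}\theta^{b-t'}$. So the sums over $t$ and $t'$ separate, and we obtain nonnegative functions with
$$\Gamma(i;z,j)\ge\varphi(i,z)\psi(z,j),\qquad\sum_{z,j}\varphi(i,z)\psi(z,j)\ge0.9\quad\text{for all }i.$$

Flag each slot with probability $\varphi\psi/\Gamma$, independently given the process. Conditionally on the past, a slot is flagged with probability at least $0.9$. Among $\nu=\lfloor(L-1)/b\rfloor$ consecutive slots, more than half are therefore flagged except with probability $e^{-\Omega(L)}$.

Condition on the outputs $y$ of these slots. Draw two independent copies of the boundary states and flags from the posterior. Except with probability $e^{-\Omega(L)}$, averaged over $y$, the copies share a flagged slot.

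Posterior weights are products over slots, and a flagged slot contributes $\varphi(i,z)\psi(z,j)$. So exchanging the copies from the end of their first shared flagged slot onward is a weight-preserving involution. It follows that, given $y$, the law of $(h_0,h_{\nu b})$ is within average total variation $e^{-\Omega(L)}$ of the product of its marginals.

Two laws on $n^2$ points at total variation distance $x$ have entropies within $O(\sqrt x\log n)$. Hence $I(h_0;h_{\nu b}\mid y)\le e^{-\Omega(L)}$. By data processing, the same bound holds for the conditional information between all earlier outputs and the next output. Conditioning on the last $L-1$ outputs in place of the last $\nu b$ only decreases this quantity, by the chain rule. $\square$

Given a second good instance with word probabilities $p'$, let $Q'$ generate each window from the stationary Markov chain of order $L-1$ with marginal $p'_L$. The chain rule and Lemma 4 give
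$$\mathrm{KL}(\mathrm{Law}(Y)\,\|\,Q')\le N\big(\mathrm{KL}(p_L\|p'_L)+e^{-\Omega(L)}\big).\tag{3}$$
In Theorem 1 we have $N\le e^{O(\log^2n)}$, so $Ne^{-\Omega(L)}=n^{-\omega(1)}$.

### A.3 Comparing instances through cumulants

**Lemma 5.** *For two good instances and any $\ell_*\le L$, put*
$$\Sigma_1=\sum_{\ell\le\ell_*}m^\ell\|c_\ell-c'_\ell\|_2^2,\qquad\Sigma_2=\sum_{\ell_*<\ell\le L}\|c_\ell-c'_\ell\|_1.$$
*Then $\mathrm{KL}(p_L\|p'_L)\le L^{O(1)}(\Sigma_1+\Sigma_2)$.*

*Proof.* Lemma 3 gives $p'_L\ge qm^{-L}$. The divergence is thus $O(L)$, and we may assume $\Sigma_1\le1$. The elementary bound $x\log x-x+1\le 6(1+\log_+x)(x-1)^2/(x+1)$ gives
$$\mathrm{KL}(p_L\|p'_L)\le O(L)\sum_{|x|=L}\frac{(p(x)-p'(x))^2}{p(x)+p'(x)}.\tag{4}$$

Split $\Delta=\mathbf c'-\mathbf c$ as $\Delta_1+\Delta_2$, where $\Delta_1$ contains the words of length at most $\ell_*$. Applying (1) twice,
$$\mathbf p'-\mathbf p=f+g,\qquad f=\mathbf p\Delta_1\mathbf p,\qquad g=\mathbf p\Delta_1\mathbf p\Delta\mathbf p'+\mathbf p\Delta_2\mathbf p'.$$
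By considering which of $|f(x)|$ and $|g(x)|$ is larger, each summand in (4) is $O(f(x)^2/p(x)+|g(x)|)$.

The $\ell_1$ norm of the coefficients on words of length at most $L$ is submultiplicative. In this norm $\|\mathbf p\|,\|\mathbf p'\|\le L+1$, $\|\Delta_1\|\le\sqrt{L\Sigma_1}$ and $\|\Delta_2\|\le\Sigma_2$. So $\|g\|\le L^{O(1)}(\Sigma_1+\Sigma_2)$.

Finally, $x$ has at most $L^2$ factorizations $uwv$ with $w$ nonempty. Cauchy–Schwarz and Lemma 3 give
$$\sum_{|x|=L}\frac{f(x)^2}{p(x)}\le\frac{L^2}q\sum_{|uwv|=L}p(u)p(v)\,m^{|w|}\Delta_1(w)^2\le\frac{L^3}q\Sigma_1.\qquad\square$$

Define $A_j(w)=\mathbf 1^\top K[w]e_j$ and $B_i(w)=e_i^\top K[w]\mathbf 1$.

**Lemma 6.** *Let $\theta>0$. There is $\vartheta=(1+o(1))\theta$, with $\vartheta^\ell=\tilde O(\theta^\ell)$ for $\ell=O(\log n)$, such that*
$$\sum_{|w|=\ell}|A_j(w)|=\tilde O(\vartheta^\ell),\qquad\sum_{|w|=\ell}|B_i(w)|=\tilde O(\vartheta^\ell)\qquad(1\le\ell\le L).$$
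*Moreover, if $|w|=\ell=O(\log n)$, then*
$$A_j(w)=\theta^{\ell-1}\big(\mathbf 1^\top P[w]e_j+\tilde O(\delta)\big),\qquad B_i(w)=\theta^{\ell-1}\big(e_i^\top P[w]\mathbf 1+\tilde O(\delta)\big).$$

*Proof.* Expand $K=\theta P+\varepsilon E$ in $A_j(w)/\theta^{\ell-1}$. There are at most $L^g$ terms with $g$ factors $E$. Each has coefficient at most $\theta^{-g}$ and, apart from the coefficient, absolute value at most $\sqrt n\lambda^g$.

Since $L\lambda/\theta\le n^{-\gamma/3}$, the terms with $g>J:=C(1+\ell/\log n)$ contribute at most $m^{-\ell}/n$ per word, for a large constant $C$.

For the remaining terms, use $\sum_a\|D_ax\|_1=\|x\|_1$ and $\|Ex\|_1\le2\|x\|_1$. The absolute values of one term, summed over $w$, total at most $2^g$ times its coefficient. So the whole sum is $O((2L/\theta)^J)$. This gives the first claim with $\vartheta=\theta(2L/\theta)^{C/\log n}$.

If $\ell=O(\log n)$, then $J=O(1)$. Each term with $1\le g\le J$ is a row vector $\mathbf 1^\top P[v]E$ applied to a vector of $\ell_1$ norm at most $2^g$. So (2) gives the second claim. The proof for $B_i$ is the transpose. $\square$

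Averaging over $j$ shows that $\|c_\ell\|_1=\tilde O(\vartheta^\ell)$.

Now let two good instances share $O$ and differ in $O(1)$ arcs. Put $\sigma_e=1$ for an added arc and $\sigma_e=-1$ for a removed one. Telescoping $K'[w]-K[w]$ gives
$$c'(w)-c(w)=\frac\varepsilon M\sum_{e=(i,j)}\sigma_e\sum_{\substack{w=uv\\u,v\ne\emptyset}}B_i(u)A'_j(v).\tag{5}$$
By Lemma 6,
$$\|c'_\ell-c_\ell\|_2\le\|c'_\ell-c_\ell\|_1=\tilde O(\vartheta^\ell/M).\tag{6}$$

### A.4 Proof of Theorem 1

A uniform permutation is a product of transpositions $(t\ x_t)$, for $t=1,\dots,n$, with independent $x_t$ uniform in $\{1,\dots,t\}$. Changing one $x_t$ changes at most three values of the permutation. So $U$ is a function of independent uniform variables $X=(X_1,\dots,X_{M/2})$. Each takes at most $n$ values, and changing one changes $O(1)$ arcs. It suffices to bound $I(X;Y\mid O)$.

We use the standard fact that mutual information is at most the average divergence of the conditional law of $Y$ from any fixed reference law.

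**Case 1: $\beta\le1/2$.** Take $\ell_*=\lfloor\log M/\log(\theta m)\rfloor$, so that $\theta^{\ell_*}/M=\Theta(M^{-\alpha})$. For good instances that differ in one $X_t$, (6) and $\theta^2m\ge1$ give
$$\Sigma_1=\tilde O\big((\theta^2m)^{\ell_*}/M^2\big)=\tilde O(M^{-\alpha}),\qquad\Sigma_2=\tilde O(\theta^{\ell_*}/M)=\tilde O(M^{-\alpha}).$$

Condition on $O$ and on the other variables $X_{-t}$. Except with probability $ne^{-\Omega(L^2)}$, every value of $X_t$ gives a good instance. Use one of them as the reference in (3). On the exceptional event, bound the information by $\log n$. By independence of the $X_t$ and Lemma 5,
$$I(X;Y\mid O)\le\sum_tI(X_t;Y\mid X_{-t},O)\le\tilde O(NM^{1-\alpha})+o(1)\le M^{1-\eta+o(1)}.$$

**Case 2: $\beta>1/2$.** Let $\ell_0=\lceil(1-\eta)\log_mM\rceil$. Let $Z$ record whether the instance is good, together with all $c(w)$ for $|w|\le\ell_0$, rounded to multiples of $e^{-L}$. Every instance satisfies $\|c_\ell\|_1\le2^\ell$, so $H(Z)=\tilde O(m^{\ell_0})$. Also
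$$I(X;Y\mid O)\le H(Z)+I(X;Y\mid Z,O).$$

Let $X'$ be a conditionally independent copy of $X$ given $(Z,O)$. On the good event, use it as the reference in (3), and apply Lemma 5 with $\ell_*=L$. The cumulants of length at most $\ell_0$ agree to within $e^{-L}$ and contribute $o(1)$. The bad event contributes at most $e^{-\Omega(L^2)}M\log n$. Therefore
$$I(X;Y\mid O)\le\tilde O(m^{\ell_0})+NL^{O(1)}\sum_{\ell_0<\ell\le L}m^\ell\,\mathbb E\big[1_{\rm good}\|c_\ell-c'_\ell\|_2^2\big].\tag{7}$$

The Efron–Stein inequality states that $\operatorname{Var}f(X)\le\frac12\sum_t\mathbb E(f(X)-f(X^{(t)}))^2$, where $X^{(t)}$ has its $t$-th coordinate resampled. Together with (6) and Lemma 1, it gives
$$\mathbb E\|c_\ell-c'_\ell\|_2^2=2\,\mathbb E\sum_{|w|=\ell}\operatorname{Var}(c(w)\mid Z,O)\le2\,\mathbb E\sum_{|w|=\ell}\operatorname{Var}(c(w)\mid O)\le\tilde O(\vartheta^{2\ell}/M)+e^{-\Omega(L^2)}.$$
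Since $m\vartheta^2<1$, the right side of (7) is $\tilde O(m^{\ell_0})(1+N\theta^{2\ell_0}/M)$. The bound on $N$ gives $N\theta^{2\ell_0}/M\le M^{-\eta}$, which finishes this case.

**Case 3: $\theta=0$.** Inequality (7) holds for any $\ell_0=O(\log n)$. Now $K=E$, and $\sum_aD_a^2\preceq I$ gives $\|c_\ell\|_2\le\lambda^{\ell-1}$ on good instances. So (7) is at most $\tilde O(m^{\ell_0})(1+N\lambda^{2\ell_0})$.

Choose the least $\ell_0$ with $\lambda^{-2\ell_0}\ge M^{(1-\eta)\log_md}$. Since $\lambda^{-2}=d^{1-o(1)}$, we have $m^{\ell_0}=M^{1-\eta+o(1)}$. $\square$

### A.5 Proof of Corollary 1

A uniform permutation $\pi$ contains $j$ prescribed pairs with probability at most $(e/n)^j$. So for a fixed list $\mathcal L$,
$$\mathbb E\exp\#\{i:(i,\pi(i))\in\mathcal L\}\le\sum_j\binom{|\mathcal L|}j\Big(\frac{(e-1)e}n\Big)^j\le e^{5|\mathcal L|/n}.$$

The learner's list, after the best renaming, carries at most $I(T;Y\mid O)+n\log n$ information about the permutations. By the Donsker–Varadhan inequality, the expected number of arcs $(i,\pi_t(i))$ in it is at most
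$$I(T;Y\mid O)+n\log n+3dn^{1-\xi}=Mn^{-\Omega(1)}.$$
The same bound holds for the reversed arcs. $\square$

## B Proofs for Section 3: Learnability

### B.1 Parameters

For small $\zeta$, the definitions in Section 3 give
$$m^\ell\ge Mn^\zeta,\qquad(\theta m)^t\le M\ \ (t\le\ell),\qquad\ell-k=\Omega(\log n).\tag{8}$$
The quantity $M^2(\theta^2m)^{-\ell}$ is $O(M^\alpha)$ if $\beta\le1/2$, and at most $(mn^\zeta M)^\alpha$ otherwise. So $S(\ell+L)\le M^{(1+\eta)\alpha}$.

From a single trajectory, take $S$ windows separated by gaps of length $L$. Good instances have $\|T-\Pi\|\le\theta+\lambda$, so these windows are within total variation $Sn(\theta+\lambda)^L=o(1)$ of independent ones. We therefore assume independent windows.

Put $n_a=\min(m^a,n)$. With high probability,
$$\text{each word of length }a\le k\text{ occurs }\tilde O(n/n_a)\text{ times around the cycle.}\tag{9}$$
For $a\le\lceil\log_mn\rceil$, split the intervals of length $a$ into $2a$ families of disjoint intervals, and apply Chernoff's bound and a union bound. For longer words, pass to a prefix.

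We also need
$$n_an_b\ge Mn^\zeta/m^2\quad(a+b=\ell,\ a,b\le k),\qquad\theta^a/n_a=O(m^{-a})\quad(a\le k).\tag{10}$$
If $k=\lceil\log_mn\rceil$, both follow from $n_a\ge m^a/m$ and (8). Otherwise $k=\lceil\ell/2\rceil>\lceil\log_mn\rceil$. In the first claim we then have $a,b\ge k-1$, so $n_an_b=n^2\ge Mn^\zeta$. The second follows from $(\theta m)^a\le\sqrt{mM}\le n$.

### B.2 Estimating the cumulants

**Lemma 7.** *With high probability, the following holds for all words $w$ of length $\ell$. Suppose that $w$ is tame, or that $p(v),|c(v)|\le\frac12n^\zeta m^{-|v|}$ for all its nonempty subwords. Then $w$ is tame and $|\hat c(w)-c(w)|=o(\kappa)$.*

*Proof.* By Bernstein's inequality and a union bound, all words of length at most $\ell$ satisfy
$$|\hat p(v)-p(v)|\le L\big(\sqrt{\min(p(v),\hat p(v))/S}+1/S\big).$$
Set $\omega=\sqrt{m^\ell/S}$. By (8), $\omega\le n^{-7\zeta/2}(\theta m)^\ell/M\le n^{-7\zeta/2}$. Under either hypothesis, every subword of $w$ has
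$$|\hat p(v)-p(v)|=\tilde O(n^{\zeta/2})\,\omega\,m^{-|v|}.$$

We show by induction on $|v|$ that $|\hat c(v)-c(v)|\le n^{3\zeta}\omega m^{-|v|}$. By (1),
$$\hat{\mathbf c}-\mathbf c=(1-\mathbf c)(\hat{\mathbf p}-\mathbf p)(1-\hat{\mathbf c}).$$
The coefficient of $v$ is a sum of at most $\ell^2$ products, whose outer factors involve only proper subwords $u$. By the hypothesis and induction, $|c(u)|$ and $|\hat c(u)|$ are both at most $2n^\zeta m^{-|u|}$. The sum is therefore $\tilde O(n^{5\zeta/2})\omega m^{-|v|}$, which completes the induction.

All these errors are $o(m^{-|v|})$, so $w$ is tame. For $v=w$, the error is at most $n^{-\zeta/2}\theta^\ell/M=o(\kappa)$. $\square$

### B.3 Proof of Theorem 2

**The list is short.** Assume that the instance is good and that (9) and the conclusion of Lemma 7 hold. Every heavy word has $c(w)\ge\kappa/3$. Since $\|c_\ell\|_1=\tilde O(\theta^\ell)$, there are $\tilde O(M)$ heavy words.

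By the selection rule, the first piece of a listed junction word determines all its later letters. By (9), each junction word belongs to $\tilde O(1)$ pairs. So the list has size $\tilde O(M)$. On the remaining event, of probability $o(1)$, truncate the list to this size.

**A typical arc is listed.** Reordering or inverting the permutations changes neither their law nor $U$. It therefore suffices to consider $(i,\pi_1(i))$ for uniform $i$, which we generate as follows.

Draw an instance, with first permutation $\pi^0$ and cumulants $c^0$. Draw an independent uniform pair $(i,j)$, and put $j'=\pi^0(i)$ and $i'=(\pi^0)^{-1}(j)$. Exchange the values of $\pi^0$ at $i$ and $i'$ to obtain $\pi_1$. Then $\pi_1$ is uniform and independent of $i$, and $\pi_1(i)=j$.

The exchange adds $(i,j),(i',j')$ and removes $(i,j'),(i',j)$, together with their reverses. Any two of $i,j,i',j'$ form a uniform pair. So with high probability their mutual distances on the cycle exceed $2\ell$, both instances are good, and (9) holds.

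A *variant* of a piece is a word obtained by changing its last letter.

*Step 1: before the exchange.* Condition on the first instance. Consider a subword $v$ of $x_{ij}$ at a fixed position, with $a$ letters in the first half and $b$ in the second, where $a+b\le\ell$. By (9), it takes any given value with probability $\tilde O(1/(n_an_b))$. Hence
$$\mathbb E_{i,j}|c^0(v)|=\tilde O\big(\theta^{a+b}/(n_an_b)\big).$$
The same holds after adding a fixed residue modulo $m$ to the last letter. Use (10), Markov's inequality and a union bound over the $O(\log^2n)$ positions. With high probability:

- $c^0(w)=o(\kappa)$ for all pieces and variants $w$;
- $c^0(v)=\tilde O(m^{-|v|})$ for all subwords $v$ of pieces.

*Step 2: the effect of the exchange.* For a changed arc $e$ and $1\le a<\ell$, let $z(e,a)$ be the path consisting of $a$ consecutive states ending at the tail of $e$, followed by $\ell-a$ consecutive states starting at its head. By (5) and Lemma 6, every word of length $\ell$ satisfies
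$$c(w)-c^0(w)=\kappa\Big(\sum_{e,a}\sigma_e\,1\{z(e,a)\text{ spells }w\}+\tilde O(\delta)\Big).\tag{11}$$

A piece is spelled by $z=z((i,j),a)$ with $a,\ell-a\ge\ell-k$. Because the four endpoints are far apart, $z(e,a')$ agrees with $z$ at two or more times of its first run only if $e$ has tail $i$ and $a'=a$. Likewise, it agrees at two or more times of the second run only if $e$ has head $j$ and $a'=a$. So every other path in (11) differs from $z$ at no fewer than $\ell-k-2$ of the first $\ell-1$ times.

Equality of labels at those times is a system of equations $s_x=s_y$ with $x\ne y$, in which each state occurs at most twice. A spanning forest contains at least half of the equations. The labels are independent of the paths, so the system holds with probability at most $m^{-(\ell-k-2)/2}=n^{-\Omega(1)}$.

By a union bound, with high probability each piece is spelled only by its own path, and no variant is spelled by any path in (11). Together with Step 1,
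$$c(w)=(1+o(1))\kappa\ \text{ for pieces},\qquad c(w)=o(\kappa)\ \text{ for variants}.\tag{12}$$

*Step 3: the pieces are tame.* Let $v$ be a subword of a piece. By Step 1, (6) and (8),
$$c(v)=\tilde O\big(m^{-|v|}+\theta^{|v|}/M\big)=\tilde O(m^{-|v|}).$$
For any word $u$ with $|u|\le r/2$, averaging Lemma 6 over $j$ and using goodness gives the finer estimate
$$c(u)=\theta^{|u|-1}m^{-|u|}\big(1+\tilde O(\sqrt\delta)\big).$$

By (1), $\varepsilon p(v)$ is the sum over all factorizations of $v$ of the products $\prod_u\varepsilon c(u)$. A factorization has $O(1)$ factors longer than $r/2$. Their positions can be chosen in $L^{O(1)}$ ways, and each such factor $u$ contributes $\tilde O(m^{-|u|})$.

Each remaining stretch of $t$ letters, summed over its factorizations into short words, contributes at most $2m^{-t}$. This is because the weights $\prod_u\varepsilon\theta^{|u|-1}$ over all its factorizations sum to $\varepsilon(\theta+\varepsilon)^{t-1}\le1$. Thus $p(v)=\tilde O(m^{-|v|})$.

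Lemma 7 and (12) now show that every piece is heavy and no variant is heavy. So all pieces are selected, and $(i,j)$ is listed with probability $1-o(1)$.

**Entropy.** Given $(Y,O)$, the list $\mathcal L$ is known. The multiset of arcs that lie in it can be described with $\log\binom{|\mathcal L|+M}M=o(M\log n)$ nats. Each of the remaining arcs takes $2\log n$ nats, and their expected number is $o(M)$. Hence $H(T\mid Y,O)=o(M\log n)=o(H(T))$. $\square$
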